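# A Square-Root Law for the Number of Quantum Annealing Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Quantum annealing of a spin glass is slowed by bottlenecks, where the ground state tunnels between distant valleys. Knysh found $O(\log N)$ of them in the Hopfield model with $N$ spins and two Gaussian patterns, and argued that this scarcity is universal. Here I determine how their number grows with the number of patterns $p$, in the regime $p\to\infty$, $p\le N^\kappa$, where $\kappa$ is a small absolute constant. With probability arbitrarily close to one, every fixed window of transverse fields inside the glass phase contains of order $\sqrt p$ jumps of the ground state. Jumps are counted at inverse-polynomial resolution in the field, and above a small fixed size. The gap at each of them is at most $\exp(-N^{0.7})$. The number of bottlenecks can therefore be a power of $N$.**

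Quantum annealing [1] seeks the minimum of an Ising energy by following the ground state as a transverse field $\Gamma$ is switched off. For the Gaussian Hopfield model the Hamiltonian is
$$
\hat H_\Gamma=-\frac N2|\hat{\mathbf m}|^2-\Gamma\sum_{i=1}^N\hat\sigma_i^x,\qquad \hat{\mathbf m}=\frac1N\sum_{i=1}^N\boldsymbol\xi_i\hat\sigma_i^z, \tag{1}
$$
with independent standard Gaussian vectors $\boldsymbol\xi_i\in\mathbb R^p$. The glass phase is $\Gamma<1$.

Knysh [2] mapped the case $p=2$ onto a particle in a random potential on a ring. The global minimum of this potential jumps about $\alpha\ln(\Gamma_2/\Gamma_1)$ times between small fields $\Gamma_1$ and $\Gamma_2$, with $\alpha\approx0.15$. Each jump produces a stretched-exponentially small gap. He suggested that the resulting logarithmic count extends to other glasses, including the Sherrington–Kirkpatrick (SK) model. Since the couplings have rank $p$ here and full rank in the SK model, it is natural to ask how $\alpha$ depends on $p$.

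Diverging numbers of level crossings are known in simplified models with independent random valleys [3,4]. Replica calculations for classical glasses in a longitudinal field predict jumps spaced by $N^{-1/2}$ [5,6]. Le Doussal, Müller and Wiese [6] related them to the density of degenerate states and to the excess of the total susceptibility over the intra-state one. The proof below makes a version of that idea rigorous.

Those calculations do not settle the question. A longitudinal field probes a quantity that they can treat as uncorrelated with the energy, whereas a transverse field smooths the existing landscape. Proving chaos would not settle it either, because a ground state can move quickly and still be continuous [2].

## Results

**Summary.** Let $z$ be a standard Gaussian variable. The mean-field magnetisation $m_\Gamma>0$ solves $\mathbb E\,z^2(\Gamma^2+m_\Gamma^2z^2)^{-1/2}=1$. Let $\psi_\Gamma$ be the ground state of (1). Let $\Delta E(\Gamma)$ be the gap in the sector that is symmetric under global spin inversion, where annealing takes place. The orientation of the ground state is recorded by the matrix
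$$
Q(\Gamma)=m_\Gamma^{-2}\langle\psi_\Gamma|\hat{\mathbf m}\hat{\mathbf m}^{T}|\psi_\Gamma\rangle .
$$
Fix $I=[\Gamma_1,\Gamma_2]$ with $0<\Gamma_1<\Gamma_2<1$ and cut it into $p^{25}$ equal cells. Let $\mathcal N_\delta$ be the number of cells at whose two ends $Q$ differs by at least $\delta$ in Frobenius norm.

**Theorem.** *There is an absolute constant $\kappa\in(0,1/300]$ such that the following holds as $N,p\to\infty$ with $p\le N^\kappa$.*

*(a) For each fixed $\delta>0$, with probability tending to one, every cell counted by $\mathcal N_\delta$ contains a field at which*
$$\Delta E\le\exp(-N^{3/4}p^{-15})\le\exp(-N^{0.7}).$$

*(b) For each $\varepsilon>0$ there are $\delta,K>0$, depending on $I$ and $\varepsilon$, such that*
$$\liminf\ \mathbb P\big(K^{-1}\sqrt p\le\mathcal N_\delta\le K\sqrt p\,\big)\ge1-\varepsilon .$$

*(c) Let $\Gamma_2\le1/2$, and let $\delta$ be fixed and small enough in terms of $I$. After a set of instances of vanishing probability is discarded, for large $N$,*
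$$c\sqrt p\,\ln(\Gamma_2/\Gamma_1)\le\mathbb E\,\mathcal N_\delta\le C\sqrt p\,\ln(\Gamma_2/\Gamma_1),$$
*with absolute constants $c,C>0$.*

Thus the logarithm in $\Gamma$ survives, but its prefactor is of order $\sqrt p$. For $p=\lfloor N^\kappa\rfloor$, any fixed window holds of order $N^{\kappa/2}$ bottlenecks.

The square root arises as follows. In suitable units, the slope of the ground state energy changes by an amount of order one across $I$, while a single jump changes it by about $p^{-1/2}$. The main task is to prove that jumps carry a non-vanishing share of the total change.

Below, $c$ and $C$ may depend on $I$ unless they are called absolute. Dots denote derivatives in $\Gamma$, and "w.h.p." means with probability tending to one.

**Landscape with many patterns.** Put $f_\Gamma(x)=\sqrt{\Gamma^2+m_\Gamma^2x^2}$. The direction $u\in S^{p-1}$ of the magnetisation tends to maximise
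$$
Y_\Gamma(u)=(Np)^{-1/2}\sum_i\big[f_\Gamma(\boldsymbol\xi_i\cdot u)-\mathbb Ef_\Gamma(z)\big].
$$
Let $c_k(\Gamma)$, $k=2,4,\dots$, be the absolute values of the normalised Hermite coefficients of $f_\Gamma$. Their signs do not depend on $\Gamma$. Hence $Y$ has exactly the covariance of the spherical spin glass
$$
X_\Gamma(u)=\sum_kc_k(\Gamma)h_k(u),\qquad h_k(u)=p^{-1/2}\langle G_k,u^{\otimes k}\rangle,
$$
where the $G_k$ are independent standard Gaussian tensors. Related reductions appear in [2,7] for $p=2$ and in the replica analysis [8].

Define
$$
\zeta=\sum c_k^2t^k,\quad \zeta_1=\sum c_k\dot c_kt^k,\quad \zeta_2=\sum\dot c_k^2t^k,\quad \zeta_3=\sum c_k\ddot c_kt^k,
$$
$$
\chi=(\zeta'')^{-1/2},\qquad\lambda=\chi(1),\qquad\sigma^2=2\zeta_2(1),\qquad e_k=\dot c_k/c_k .
$$
Let $\mathbb E_t$ average over $k$ with weights $c_k^2k(k-1)t^{k-2}/\zeta''(t)$. Set $\rho=\mathbb E_te_k$ and $w=\zeta''\operatorname{Var}_te_k$. The share carried by jumps will be bounded below by
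$$
j(\Gamma)=\int_0^1(\chi-\lambda)\,\zeta''\,\min_{a,b}\mathbb E_t(e_k-a-bk)^2\,dt. \tag{2}
$$

**Lemma 1.** *(i) The $c_k$ are positive. They and their $\Gamma$-derivatives decay faster than any power of $k$, locally uniformly in $\Gamma$.*

*(ii) $\chi'(0)=0$, and $\chi''<0$ on $[0,1]$.*

*(iii) The sequence $e_k$ is not affine in $k$, and $j$ is continuous and positive.*

*(iv) For $\Gamma\le1/2$ one has $j\ge c\Gamma^{-1/2}$, $|\chi'(1)|\le C\Gamma^{-3/2}$ and $\sigma^2\le C\Gamma$, with absolute constants.*

The proof is in the Supplement.

**Jumps of the global maximum.** Identify $u$ with $-u$, and use the distance
$$d(u,v)=\|uu^T-vv^T\|_F=\sqrt{2(1-q^2)},\qquad q=u\cdot v .$$
Almost surely, the maximiser of $X_\Gamma$ is smooth apart from finitely many jumps. A jump from $u$ to $v$ has a size $d=d(u,v)$ and a slope increment $D=\dot X(v)-\dot X(u)>0$. Let $T$ be the sum of $D$ over the jumps in $I$.

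**Proposition 2.** *As $p\to\infty$, $T$ is bounded in $L^2$ and*
$$\mathbb E\Big(\int_Ij\,d\Gamma-T\Big)_+\to0. \tag{3}$$
*For fixed $\delta,K>0$, with sums and counts running over the jumps in $I$,*
$$\limsup p^{-1/2}\,\mathbb E\,\#\{d\ge\delta\}\le\int_I\sigma|\chi'(1)|\,d\Gamma, \tag{4}$$
$$\limsup\mathbb E\sum D\,\mathbf 1_{d<\delta}\le C\delta^2, \tag{5}$$
$$\limsup\mathbb E\sum D\,\mathbf 1_{d\ge\delta,\ D>K/\sqrt p}\le\frac2{K^2}\int_I\sigma^4|\chi'(1)|\,d\Gamma. \tag{6}$$

**From jumps to small gaps.** The next statement returns to the quantum problem at finite $N$.

**Proposition 3.** *Fix $\delta>0$, and let $p\to\infty$ with $p\le N^\kappa$. The patterns can be coupled to $X$ so that, w.h.p., the conclusion of part (a) holds and*
$$\#\{d\ge2\delta,\ D\ge1/p\}\le\mathcal N_\delta\le\#\{d\ge\delta/2\}.$$

Both propositions are proved in Methods.

*Proof of the Theorem.* Part (a) is contained in Proposition 3. The upper bounds in (b) and (c) follow from (4), using Markov's inequality and Lemma 1(iv) respectively.

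Call a jump regular if $d\ge2\delta$ and $1/p\le D\le K/\sqrt p$. By (4)–(6), the other jumps contribute at most
$$C\delta^2+2K^{-2}\int_I\sigma^4|\chi'(1)|\,d\Gamma+o(1)$$
to $\mathbb ET$. Take $\delta$ small and $K$ large. By (3) and Markov's inequality, regular jumps then carry at least $\frac12\int_Ij$ with probability at least $1-\varepsilon/2$. Each carries at most $K/\sqrt p$, which proves (b).

For (c), split $I$ into windows $[\Gamma',\Gamma'']$ with $\Gamma''\le2\Gamma'$. In each, take $K=K_0\sqrt{\Gamma'}$ with a large absolute $K_0$. By Lemma 1(iv), for small $\delta$ the regular jumps in the window carry at least $\frac12\int j$ in expectation. As $T$ is bounded in $L^2$, restricting to any event of probability $1-o(1)$ changes this by $o(1)$. Dividing by $K/\sqrt p$ gives $c\sqrt p\ln(\Gamma''/\Gamma')$, and these terms add.

The instances to be retained are those for which the event of Proposition 3 has conditional probability at least $1/2$. This costs at most a factor of two in the upper bound. ∎

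## Discussion

The theorem rules out a logarithmic count that is uniform over the Gaussian Hopfield family. A single window already exceeds $\log N$ bottlenecks once $p\gg\log^2N$. The two-pattern result [2] is unaffected.

The lower bound uses a specific property of the transverse field. The integral (2) vanishes exactly when $e_k$ is affine in $k$. That would happen if changing $\Gamma$ merely rescaled the landscape and the radius of the sphere, as Gaussian smoothing does. Near-optimal states of these landscapes can be followed continuously in the radius [9]. A transverse field instead smooths with the heavy-tailed kernel $\gamma^2(\gamma^2+x^2)^{-3/2}$, where $\gamma=\Gamma/m_\Gamma$, and this makes $j$ positive.

The exponents $25$, $15$ and $\kappa$ have not been optimised. The window is fixed before the limit is taken, so a total count of order $\sqrt p\,\log N$ remains a conjecture. Extrapolation to $p\sim N$ suggests of order $\sqrt N$ bottlenecks per window in the SK model, but the proof does not reach that regime. The results concern ground states and gaps, and do not bound the running time of non-adiabatic schedules.

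## Methods

**Regularity.** Gaussian comparison gives $\mathbb E\|G_k\|\le k\sqrt p$ for the injective norm. By Lemma 1(i) and concentration, $X$ is smooth, and its derivatives in $(\Gamma,u)$ up to third order are bounded by a random variable $R$. The moments of $R$ are bounded uniformly in $p$, and $R\le C$ w.h.p.

Every even polynomial is a Cameron–Martin direction for $X_\Gamma$. Jets of $X_\Gamma$ at distinct points are therefore jointly non-degenerate. This remains true when $\dot X(v)-\dot X(u)$ is included. Indeed, moving $(u\cdot x)^2$ between two degrees with different $e_k$ changes this difference without changing $X$ on the sphere.

Bulinskaya's lemma [10] now excludes three events, almost surely and for all $\Gamma\in I$:

- three global maxima;
- two global maxima with equal slopes;
- a degenerate global maximum.

Each imposes one more equation than it has parameters. In the last case the equations are $\nabla X=0$, $\nabla^2X\,e=0$ and $\nabla^3X(e,e,e)=0$, for a unit tangent vector $e$. By the implicit function theorem and compactness, there are finitely many jumps.

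Let $M(\Gamma)=\max X_\Gamma$, attained at $u^*$. At this point put $A=-\nabla^2X$ and $g=\nabla\dot X$, with derivatives taken on the sphere. Then, as a measure,
$$
\ddot M=\ddot X(u^*)+g^TA^{-1}g+\sum_{\rm jumps}D\,\delta_{\Gamma_{\rm jump}} . \tag{7}
$$
In particular $T\le3R$.

**Total susceptibility.** Chen and Sen [11, Proposition 2] prove that, in zero field,
$$M\to\mathcal E=\int_0^1\sqrt{\zeta''}\,dt$$
whenever $\chi$ is concave and $\zeta'(1)<\zeta''(1)$. The condition $\chi''<0$ survives truncation at a high degree and small changes of any one $c_k$. The formula therefore holds for our mixture and for these perturbations.

Since $M$ is convex in $c_k$, its derivative converges too:
$$
h_k(u^*)\to c_k\int_0^1k(k-1)t^{k-2}\chi\,dt\quad\text{in }L^1. \tag{8}
$$
Summing over $k$ gives $\dot M\to\dot{\mathcal E}$ and $\ddot X(u^*)\to\int\zeta_3''\chi$. Direct differentiation gives $\ddot{\mathcal E}=\int(\zeta_3''+w)\chi$. Thus (7) yields
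$$
T+\int_Ig^TA^{-1}g\,d\Gamma\to\int_I\int_0^1w\chi\,dt\,d\Gamma\quad\text{in }L^1. \tag{9}
$$
The radial derivative $\mu=\sum kc_kh_k(u^*)$ converges to
$$
\int_0^1(2\zeta''+t\zeta''')\chi\,dt=2/\lambda . \tag{10}
$$

Write $A=\mu-B(u^*)$, where $B(u)$ is the Euclidean Hessian restricted to $u^\perp$. For fixed $u$, this is a GOE matrix whose limiting spectrum is $[-2/\lambda,2/\lambda]$. Lipschitz spectral statistics concentrate at speed $p^2$, while a net of the sphere has $e^{O(p)}$ points. The semicircle law therefore holds uniformly in $u$, as in [9].

So the spectral distribution of $A$ tends to a semicircle with lower edge zero. For $\epsilon>0$,
$$
p^{-1}\operatorname{Tr}(A+\epsilon)^{-1}\to\lambda_\epsilon,\qquad\lambda_\epsilon\uparrow\lambda\ \text{ as }\epsilon\downarrow0. \tag{11}
$$

**Kac–Rice weights.** For $u\ne v$ let $Z=(\nabla X(u),\nabla X(v),X(u)-X(v))$, with density $p_Z$. Define
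$$
\Lambda[\phi]=\frac12\iint p_Z(0)\,\mathbb E\big[\phi\,\det A_u\det A_v\,\mathbf 1_{u,v\text{ global maxima}}\,\big|\,Z=0\big]\,du\,dv .
$$
At a zero of $Z$, its Jacobian in $(\Gamma,u,v)$ is $|D|\det A_u\det A_v$. The Kac–Rice formula [10, Chapter 6], extended to non-negative measurable weights by a monotone class argument, gives
$$
\mathbb E\sum_{\rm jumps}\phi=\int_I\Lambda\big[|D|\phi\big]\,d\Gamma. \tag{12}
$$

The weight in $\Lambda$ is log-concave in the tensors $G$. The indicator is that of a convex cone, and on this cone $A_u$ and $A_v$ are positive semidefinite and linear in $G$.

Split $G=G^++G^-$ into its independent even and odd parts under the reflection that exchanges $u$ and $v$. The constraint $Z=0$ splits accordingly, and $D$ depends only on $G^-$. Given $G^+$, the weight is even and log-concave in $G^-$, so it is a mixture of indicators of symmetric convex sets.

Šidák's inequality [12] states that conditioning a centred Gaussian vector on such a set decreases the absolute value of any linear functional stochastically. The unconditional variance of $D$ is $2[\zeta_2(1)-\zeta_2(q)]/p$. Hence, for $l>0$ and $\phi\ge0$,
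$$
\Lambda\big[|D|^l\phi(d)\big]\le\mathbb E|z|^l\;p^{-l/2}\,\Lambda\big[\min(\sigma,Cd)^l\phi(d)\big]. \tag{13}
$$

The same argument applies to the one-point formula for $u^*$, with the reflection $x\mapsto2(u\cdot x)u-x$. Now $A$ is even and $g$ is odd, so
$$
\mathbb E\,g^T\phi(A)g\le\zeta_2'(1)\,p^{-1}\,\mathbb E\operatorname{Tr}\phi(A)\qquad(\phi\ge0). \tag{14}
$$

**Sum rule.** Fix $\Gamma$ and $k$. Replace $h_k$ by $h_k\cos\vartheta+\tilde h_k\sin\vartheta$, where $\tilde h_k$ is an independent copy. Formulas (7) and (12) apply to this family, with the same $\Lambda$. Its velocity is independent of the landscape, and the expected maximum does not depend on $\vartheta$. With $\tau_p=p^{-1}\mathbb E\operatorname{Tr}A^{-1}$, this gives the exact identity
$$
k\tau_p+\frac2p\Lambda[1-q^k]=\frac{\mathbb Eh_k(u^*)}{c_k}. \tag{15}
$$
The case $k=2$ bounds $\tau_p$ and $\Lambda[d^2]/p$ uniformly in $p$ and $\Gamma\in I$.

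By (8) and two integrations by parts, the right side of (15) tends to
$$k\lambda+\int_0^1(1-t^k)|\chi''|\,dt\le k\lambda+|\chi'(1)| .$$
Letting $k\to\infty$ shows $\limsup\tau_p\le\lambda$, and (11) gives the opposite bound. Therefore $\tau_p\to\lambda$, and
$$\limsup\frac2p\Lambda[1-q^k]\le|\chi'(1)|\quad\text{for every even }k .$$
Take first $k\to\infty$, and then $k\asymp\delta^{-2}$, to obtain
$$
\limsup\frac{\Lambda[\mathbf 1_{d\ge\delta}]}p\le\frac{|\chi'(1)|}2,\qquad\limsup\frac{\Lambda[d^2\mathbf 1_{d<\delta}]}p\le C\delta^2 .
$$
Together with (12) and (13) for $l=1,2,4$, these prove (4), (5) and (6).

Moreover, (11) and (14) show that the softest modes contribute little:
$$
\limsup\mathbb E\,g^T\big[A^{-1}-(A+\epsilon)^{-1}\big]g\le C(\lambda-\lambda_\epsilon). \tag{16}
$$

**Smooth response.** It remains to show that the integral in (9) falls short of the total. The tool is the Crisanti–Sommers upper bound for two replicas, in the following form.

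Let $X^\pm$ be even mixtures built on the same tensors, with coefficients $c_k^\pm\ge0$. Let $\Phi$ be a smooth path of symmetric $2\times2$ matrices with $\Phi(0)=0$ and $\Phi'\succ0$. Suppose $\Phi(1)$ has unit diagonal and off-diagonal entry $q$. Let $\mathsf K\succ0$ satisfy $\mathsf K'=-\nu\Phi'$, where $\nu\ge0$ is bounded and non-decreasing. Put $\Psi_{ab}=\sum_kkc_k^ac_k^b\Phi_{ab}^{k-1}$. Then w.h.p.
$$
\max_{u^+\cdot u^-=q}\big[X^+(u^+)+X^-(u^-)\big]\le\frac12\int_0^1\operatorname{Tr}\big(\mathsf K^{-1}\Phi'+\mathsf K\Psi'\big)dt+o(1). \tag{17}
$$
This is the zero-temperature limit [13] of Ko's formula [14, Theorem 3]. At inverse temperature $\beta$, one takes the Parisi function $\nu/\beta$ and closes the path with an increment $\mathsf K(1)/\beta$ on which that function equals one. The bound extends from finite mixtures to ours by truncation.

Apply (17) to $X^\pm=X_{\Gamma\pm s}$, with $s$ small and fixed. Choose a smooth $y$ with $y'(0)=y'(1)=0$, and put
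$$r=\lambda y'/\chi'',\qquad\omega=\chi'r-\lambda y .$$
Then $r(0)=r(1)=0$ and $\omega'=\chi'r'$. Fix $\epsilon>0$ and a constant $n_0>\int r'^2$ so large that $|g|^2/\epsilon^2<n_0$ w.h.p. Choose a smooth $n(t)$ with $n(0)=0$, $n(1)=n_0$ and $n'>r'^2$.

Work in the basis $(1,\pm1)/\sqrt2$, and take
$$
\Phi=2\begin{pmatrix}(1-s^2n_0)t&sr\\ sr&s^2n\end{pmatrix},\qquad \nu=\frac{-\chi'}{2(1-s^2n_0)},\qquad \mathsf K(1)=\begin{pmatrix}\lambda&s\omega(1)\\ s\omega(1)&\lambda\end{pmatrix}.
$$
These are admissible for small $s$, with $q=1-2s^2n_0$. The entries of $\mathsf K$ are
$$\mathsf K_{11}=\chi,\qquad\mathsf K_{12}=s\omega+O(s^3),\qquad\mathsf K_{22}=\lambda+O(s^2).$$
With $P=2\zeta_1''r+\zeta'''r^2$, Taylor expansion gives, up to $O(s^3)$ in $C^1$,
$$
\Psi=2\begin{pmatrix}\zeta'+s^2(\zeta_3'+P-n_0t\zeta'')&s(\zeta_1'+\zeta''r)\\ s(\zeta_1'+\zeta''r)&s^2(\zeta_2'+P+\zeta''n)\end{pmatrix}.
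$$
In (17) the terms involving $n$ and $n_0$ cancel, by (10). The right side becomes $2\mathcal E+s^2\big(\int\zeta_3''\chi+\mathcal B\big)+O(s^3)$, where
$$
\mathcal B=\lambda\zeta_2'(1)+\int_0^1\Big[\frac1\lambda\Big(\frac{\omega^2}{\chi^2}-\frac{2\omega r'}\chi\Big)+\chi P'+2\omega(\zeta_1'+\zeta''r)'\Big]dt .
$$
Integration by parts gives
$$
\int\Big(\frac{\omega^2}{\chi^2}-\frac{2\omega r'}\chi\Big)=\int\Big(\lambda^2\zeta''y^2-\frac{\chi''r^2}\chi\Big),
$$
$$
\int\big[\chi P'+2\omega(\zeta_1'+\zeta''r)'\big]=\int\zeta''\big(\chi''r^2-2\lambda\rho y\big).
$$
Since $\zeta_2''=w+\zeta''\rho^2$, it follows that
$$
\mathcal B=\lambda\int_0^1\big[w+\zeta''(y-\rho)^2+by'^2\big]dt,\qquad b=\frac{\zeta''(\chi-\lambda)}{|\chi''|}. \tag{18}
$$

For the left side of (17), use $u^\pm=\sqrt{1-s^2n_0}\,u^*\pm sv$, with $v\perp u^*$ and $|v|^2=n_0$. Its value there is
$$2M+s^2\big(\ddot X(u^*)+2g\cdot v-v^TAv\big)+O(Rs^3).$$
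Take $v=v_0+v_1$, where $v_0=(A+\epsilon)^{-1}g$. The vector $v_1$ supplies the missing norm. It is chosen in the span of the three lowest eigenvectors of $A$, orthogonal to $g$ and $v_0$, and hence to $Av_0$. These three eigenvalues tend to zero, so w.h.p.
$$2g\cdot v-v^TAv\ge g^T(A+\epsilon)^{-1}g-o(1).$$
Let $p\to\infty$, then $s\to0$, and then $\epsilon\to0$ using (16). The result is
$$
\mathbb E\big(g^TA^{-1}g-\inf_y\mathcal B\big)_+\to0. \tag{19}
$$

**A Hardy inequality.** Let $V=\inf_y\int[\zeta''(y-\rho)^2+by'^2]$, and note that $b\asymp1-t$. The admissible $y$ are dense in the completion of $C^\infty[0,1]$ under the corresponding weighted Sobolev norm. Let $y$ be the minimiser in that space, and put $\phi=by'$.

The weak Euler–Lagrange equation says that $\phi\in H_0^1(0,1)$ and $\phi'=\zeta''(y-\rho)$. Testing it against $y-\rho$ gives
$$
V=\int\phi\rho'=\int\big(\chi^2\phi'^2+\phi^2/b\big).
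$$
Put $\bar k=\mathbb E_tk=2-2t\chi'/\chi$. The function $\phi_0=t\zeta''(\chi-\lambda)/\lambda$ is positive on $(0,1)$ and satisfies
$$
\chi^2\phi_0'=\frac{\chi-t\chi'}\lambda+1-\bar k,\qquad\frac{\phi_0}b=-\frac{t\chi''}\lambda .
$$
Hence $-(\chi^2\phi_0')'+\phi_0/b=\bar k'$. For compactly supported $\phi$, this implies
$$
\int\Big(\chi^2\phi'^2+\frac{\phi^2}b-\frac{\bar k'\phi^2}{\phi_0}\Big)=\int\chi^2\phi_0^2\,\big[(\phi/\phi_0)'\big]^2\ge0 .
$$
The inequality extends to $H_0^1$ by density and Fatou's lemma. Thus $V\ge\int\bar k'\phi^2/\phi_0$, and Cauchy–Schwarz in $V=\int\phi\rho'$ gives $V\le\int\phi_0\rho'^2/\bar k'$.

Now $t\rho'=\operatorname{Cov}_t(e_k,k)$ and $t\bar k'=\operatorname{Var}_tk$. Therefore
$$
\inf_y\mathcal B\le\int_0^1\Big[\lambda w+(\chi-\lambda)\zeta''\frac{\operatorname{Cov}_t(e_k,k)^2}{\operatorname{Var}_tk}\Big]dt=\int_0^1w\chi\,dt-j .
$$
By (14) and (15), $\mathbb E\,g^TA^{-1}g$ is bounded on $I$. So (19) can be integrated over $\Gamma$, and comparison with (9) proves (3). This completes the proof of Proposition 2. ∎

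**Reduction of the quantum problem.** Define
$$
F(\mathbf m)=\frac N2|\mathbf m|^2-\sum_i\sqrt{\Gamma^2+(\boldsymbol\xi_i\cdot\mathbf m)^2}=N\mathcal V(|\mathbf m|)-W(\mathbf m),
$$
where $N\mathcal V=\mathbb EF$. W.h.p., $|\hat{\mathbf m}|\le2$, $\sum|\boldsymbol\xi_i|^2\le2Np$ and $\max|\boldsymbol\xi_i|\le N^{1/8}$. Also w.h.p.,
$$
|W|+|\partial_\Gamma W|+|\mathbf m\cdot\nabla W|\le C\sqrt{Np}\qquad(\Gamma\in I,\ |\mathbf m|\le2). \tag{20}
$$
Up to a factor $\Gamma$, each term is a centred sum of a fixed Lipschitz function of $\boldsymbol\xi_i\cdot\mathbf m/\Gamma$. So (20) follows from symmetrisation, contraction and Gaussian concentration [15]. It implies $|\dot Y|\le C$.

The inequality $-\frac12|\hat{\mathbf m}|^2\le\frac12|\mathbf m|^2-\mathbf m\cdot\hat{\mathbf m}$ shows that the ground state energy obeys $E_0\le\min F$.

For a lower bound, use the cavity field $\hat\eta_i=\boldsymbol\xi_i\cdot\hat{\mathbf m}-|\boldsymbol\xi_i|^2\hat\sigma_i^z/N$, which does not involve spin $i$. Then
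$$-\Gamma\hat\sigma_i^x\ge\hat\eta_i\hat\sigma_i^z-\sqrt{\Gamma^2+\hat\eta_i^2}.$$
Summing over $i$ gives $\hat H_\Gamma\ge F(\hat{\mathbf m})-4p$.

The function $\mathcal V$ has a unique, non-degenerate minimum at $m_\Gamma$. By (20), $|W(ru)-W(m_\Gamma u)|\le C\sqrt{Np}\,|r-m_\Gamma|$ for $0\le r\le2$. With $\hat u=\hat{\mathbf m}/|\hat{\mathbf m}|$, these facts give
$$
\hat H_\Gamma-E_0\ge U-Cp,\qquad U=cN(|\hat{\mathbf m}|-m_\Gamma)^2+\sqrt{Np}\,\big[\max Y_\Gamma-Y_\Gamma(\hat u)\big]\ge0. \tag{21}
$$

**Counting cells.** Put $h=p^{-2}$. A *slab* is a non-empty set $\{u:u_\mu u_\nu\in[ah,(a+1)h]\}$, where $\mu,\nu\le p$ and $a\in\mathbb Z$. The Supplement proves that, w.h.p., the following hold at every cell endpoint:

1. Every point with $X\ge M-p^{-36}$ lies within distance $h$ of $u^*$.
2. No three points with $X\ge M-p^{-24}$ are pairwise at distance at least $h$.
3. Under a suitable coupling, $|\max_SX-\max_SY|\le p^{-37}$ for every slab $S$.

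Assume these, and that $R\le C$. At an endpoint, (21) gives $\langle U\rangle\le Cp$. So, with ground state probability $1-o(1/p)$,
$$\big||\hat{\mathbf m}|-m_\Gamma\big|\le h\quad\text{and}\quad Y(\hat u)\ge\max Y-p^{-37}.$$
By properties 3 and 1, each slab containing such a $\hat u$ comes within $h$ of $u^*$. The entries of $\hat u\hat u^T$ and $u^*u^{*T}$ then agree within $2h$. Therefore
$$
\|Q-u^*u^{*T}\|_F=O(1/p). \tag{22}
$$

Call a point *low-lying* for a cell if $X\ge M-p^{-24}$ there at the cell's left end. All maximisers inside the cell are low-lying. By property 2, if two low-lying points are at least $h$ apart, the balls of radius $h$ about them contain all low-lying points.

Suppose a cell is counted by $\mathcal N_\delta$. By (22), the maximisers $u_L$ and $u_R$ at its ends are at least $\delta-o(1)$ apart. The maximiser is confined to the two balls about them, so it makes a jump of size at least $\delta/2$.

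Conversely, suppose a cell contains a jump from $u$ to $v$ with $d\ge2\delta$ and $D\ge1/p$. Inside the cell, $\dot M$ is within $O(h)$ of $\dot X(u)$ or of $\dot X(v)$, according to the ball that holds the maximiser. By (7), $\dot M$ cannot decrease by more than $O(p^{-25})$ there. So the maximiser stays in the first ball before the jump and in the second after it. The cell has no other jump of size at least $2\delta$, and it is counted by $\mathcal N_\delta$.

This proves both inequalities of Proposition 3.

**Tunnelling gap.** Take a counted cell. Some entry $(\mu,\nu)$ of $u_Lu_L^T$ differs from that of $u_Ru_R^T$ by at least $\delta/2p$. Let $x_0$ be the midpoint of the two values, and put $\ell=\delta/8p$.

For a spin configuration let $x=m_\mu m_\nu/m_{\Gamma_L}^2$, where $\Gamma_L$ is the left end of the cell. Call $\{|x-x_0|\le\ell\}$ the *wall*. For a configuration in the wall, either $||\mathbf m|-m_\Gamma|\ge h$, or its direction lies in a slab with no low-lying point. By property 3 and $|\dot Y|\le C$, in both cases
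$$U\ge\sqrt N\,p^{-24}\quad\text{throughout the cell.}$$

Write $s^i$ for the configuration $s$ with spin $i$ flipped. For any real function $\Omega$ of the spins,
$$
\langle\Omega\psi,(\hat H-E_0)\Omega\psi\rangle=\frac\Gamma2\sum_{s,i}\big[\Omega(s)-\Omega(s^i)\big]^2\psi(s)\psi(s^i). \tag{23}
$$

First make the Agmon choice $\Omega=\exp[\theta(\ell-|x-x_0|)_+]$, with $\theta=N^{3/4}p^{-13}$. Flipping spin $i$ changes $\ln\Omega$ by at most $C\theta|\boldsymbol\xi_i|/N\le1$. Hence (23) is at most $C\theta^2pN^{-1}\|\Omega\psi\|^2$. Combined with (21), this gives
$$\sum_s\Omega^2\psi^2\,(U-\Theta)\le0,\qquad\Theta=C\sqrt N\,p^{-25}.$$
In the wall $U\ge2\Theta$. Outside it, $\Omega=1$ and $U\ge0$. Thus $\sum_{\rm wall}\Omega^2\psi^2\le1$, and the ground state probability of $|x-x_0|\le\ell/2$ is at most $e^{-\theta\ell}$.

Next let $\Omega$ equal $-1$ for $x\le x_0-\ell/4$ and $+1$ for $x\ge x_0+\ell/4$, interpolating linearly. Its ground state expectation is continuous in $\Gamma$ and has opposite signs at the two ends of the cell. At a field where it vanishes, $\Omega\psi$ is inversion-symmetric and orthogonal to $\psi$, and $\|\Omega\psi\|^2\ge1/2$.

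One flip changes $x$ by less than $\ell/4$, so only configurations with $|x-x_0|\le\ell/2$ contribute to (23). The variational principle gives
$$\Delta E\le4Ne^{-\theta\ell}\le\exp(-N^{3/4}p^{-15})$$
for large $N$. This completes the proof of Proposition 3. ∎

## Supplementary Information

**Hermite coefficients (Lemma 1).** In terms of $\gamma=\Gamma/m_\Gamma$, self-consistency reads $m_\Gamma=\mathbb E\,z^2(\gamma^2+z^2)^{-1/2}$. It follows that $d\Gamma/d\gamma=\mathbb E\,z^4(\gamma^2+z^2)^{-3/2}>0$.

The function $f_\Gamma''/2m_\Gamma$ is a mixture of centred Gaussian densities with variance $\gamma^2/2y$, where $y$ is a standard exponential variable. Put $\varrho=(1+\gamma^2/2y)^{-1}$ and $J_n=\mathbb E\varrho^{n+1/2}$. Gaussian integration by parts shows that the coefficient of degree $2n+2$ has sign $(-1)^n$ and modulus
$$
c_{2n+2}=\sqrt{\frac2\pi}\,m_\Gamma\frac{(2n-1)!!}{\sqrt{(2n+2)!}}\,J_n .
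$$
Splitting the integral at $y=\gamma\sqrt n$ gives $J_n\le Ce^{-c\gamma\sqrt n}$, with uniform constants for bounded $\gamma$. Also
$$
\gamma\,\partial_\gamma J_n=-(2n+1)(J_n-J_{n+1}). \tag{S1}
$$
These facts prove (i).

With $\varrho'$ an independent copy of $\varrho$,
$$
\zeta''(t)=\frac2\pi m_\Gamma^2\sum_n\binom{2n}n4^{-n}J_n^2t^{2n}=\frac2\pi m_\Gamma^2\,\mathbb E\big[\sqrt{\varrho\varrho'}\,\varphi(t)^{-2}\big],\qquad\varphi=(1-\varrho\varrho't^2)^{1/4}.
$$
Since $\varphi''<0$, differentiating twice and applying Cauchy–Schwarz gives $2\zeta''\zeta''''>3(\zeta''')^2$. This is $\chi''<0$. As $\chi$ is even, (ii) follows.

The support of $\varrho$ reaches $1$, so $J_{n+1}/J_n\to1$, and (S1) gives $e_k=o(k)$. If $e_k$ were affine, it would therefore be constant. Then (S1) would force $J_n$ to decay like a power, contradicting the bound above. This proves positivity in (iii). Continuity follows from dominated convergence.

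For (iv) it suffices to consider $\gamma\to0$. Then $m_\Gamma\asymp1$, $\dot\gamma\asymp1$ and $\dot m_\Gamma=O(\gamma\ln\gamma^{-1})$. From $|\dot f_\Gamma(z)|\le\Gamma/f_\Gamma(z)+|\dot m_\Gamma z|$ one gets $\sigma^2\le2\mathbb E\dot f_\Gamma^2\le C\gamma$.

Uniformly for $x=n\gamma^2\in[1,2]$,
$$
J_n\to\mathcal K(x)=\int_0^\infty e^{-y-x/2y}dy,\qquad\gamma\,\partial_\gamma\ln J_n\to2x\mathcal K'(x)/\mathcal K(x).
$$
The last function is not affine on $[1,2]$. Otherwise analyticity would give $\mathcal K=Cx^ae^{bx}$, whereas $\ln\mathcal K\sim-\sqrt{2x}$ at infinity.

The series for $\zeta''$ now shows that $\zeta''\asymp\gamma^{-1}$ and $\zeta'''\asymp\gamma^{-3}$ when $1-t\le2\gamma^2$. Hence $|\chi'|\asymp\gamma^{-3/2}$ there.

Finally, restrict (2) to $1-t\in[\gamma^2,2\gamma^2]$ and $n\gamma^2\in[1,2]$. In this range $\chi-\lambda\asymp\gamma^{1/2}$. Each of the roughly $\gamma^{-2}$ terms of $\zeta''$ is of order $\gamma$. The mean-square distance of $e_k$ from affine functions is at least $c\gamma^{-2}$. So
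$$j\ge c\,\gamma^2\cdot\gamma^{1/2}\cdot\gamma^{-2}\cdot\gamma\cdot\gamma^{-2}=c\gamma^{-1/2}.\qquad∎$$

**Near-degenerate maxima (properties 1 and 2).** The argument is in the spirit of the isolation lemma [16]. Fix $\Gamma$. Suppose that two or three points, pairwise at least $h$ apart, have $X\ge M-\eta$.

Let $L$ be an independent standard Gaussian matrix, and put $x(u)=u^TLu/\|L\|_F\in[-1,1]$. With probability at least $1/2$, the values of $x$ at these points differ pairwise by at least $3\ell_0$, where $\ell_0=h/60p$. It is therefore enough to bound the probability of this stronger event for each fixed $L$.

Projecting $G_2$ on $L$ and $G_4$ on $L\otimes L$ gives
$$X=\tilde X+\beta_1x+\beta_2x^2 .$$
Here $\beta_1$, $\beta_2$ and $\tilde X$ are independent, and $\beta_1,\beta_2$ are Gaussian with variances $c_2^2/p$ and $c_4^2/p$.

Cut $[-1,1]$ into intervals of length $\ell_0$, and fix three of them at mutual distance at least $\ell_0$. Given $\tilde X$, consider the set of $(\beta_1,\beta_2)$ for which the three restricted maxima of $X$ agree within $\eta$.

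Between two members of this set, $X$ changes by a polynomial $\Delta\beta_1x+\Delta\beta_2x^2$. By the intermediate value theorem, each restricted maximum changes by a value of that polynomial on its own interval. So the polynomial takes values within $2\eta$ of one another at three $\ell_0$-separated points. Divided differences show that the set has diameter at most $C\eta/\ell_0^2$.

A union bound over the intervals gives probability at most $Cp\,\eta^2\ell_0^{-7}\le Cp^{22}\eta^2$ for three points. For two points, the same argument with $\beta_1$ alone gives $C\sqrt p\,\eta\,\ell_0^{-3}\le Cp^{19/2}\eta$. With $\eta=p^{-24}$ and $\eta=p^{-36}$ respectively, both bounds are $o(p^{-25})$. A union bound over the endpoints finishes the proof. ∎

**Gaussian coupling (property 3).** The method is that of [17]. There are at most $p^{30}$ pairs of a slab and an endpoint. Replace each slab by a net of mesh $1/N$, and each maximum by a soft maximum at inverse temperature $p^{40}\ln N$. The nets have $e^{O(p\ln N)}$ points, and w.h.p. both fields are $C\sqrt N$-Lipschitz. So the error is $O(p^{-39})$.

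Given a Borel set of vectors of soft maxima, choose a smooth function with values in $[0,1]$ that equals one on the set and vanishes outside its $p^{-38}$-neighbourhood. Its derivatives up to third order can be bounded by a fixed power of $p$. Compose it with the soft maxima. The third derivative of the composite along any field $y$ is at most $p^{C_0}\ln^2N\,\|y\|_\infty^3$, with $C_0$ absolute.

Both $X$ and $Y$ are $N^{-1/2}$ times sums of $N$ independent centred fields with the same covariance. The supremum norms of the summands have bounded third moments. Replacing the summands one at a time changes the expectation by at most $Cp^{C_0}N^{-1/2}\ln^2N$.

For small enough $\kappa$ this tends to zero, uniformly over the Borel set. Strassen's theorem then provides a coupling under which the soft maxima agree within $p^{-38}$ w.h.p. Property 3 follows. ∎
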